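# The Exact Law of Diversity Collapse in Policy Gradient for Language Model Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

In a graph model of language model planning, Wang et al. (2025) proved that policy gradient (PG) loses diversity: once invalid moves have probability zero, the KL divergence from the uniform distribution over valid moves cannot decrease in expectation. We determine the long-run law of this collapse. Our results hold on every acyclic graph, for every step size and batch size, and without assuming perfect accuracy. At a state with $K\ge2$ valid moves and $\tau$ visits, the limit points of $\mathrm{KL}/\log\tau$ almost surely fill exactly the interval $[\frac12-\frac1K,\,1-\frac1K]$. At a typical step $t$, one path has probability $1-t^{-1+o(1)}$. This path forgets the base model and keeps changing, following an explicit Markov dynamics on the time scale $\log\log t$. These changes also affect accuracy. With finite logits, the exact almost-sure exponent of the training error is $-1$, $-\frac12$ or $0$, according to a combinatorial property of the graph and the training pairs.

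## 1 Introduction

A planning problem usually has many correct solutions, and a model that retains several of them is more useful under repeated sampling. Reinforcement learning often removes this variety while it improves accuracy (Cui et al., 2025).

Wang et al. (2025) studied this effect in the path planning abstraction of Wang et al. (2024). Their diversity collapse theorem is a one-step inequality for a model that is already perfectly accurate. It leaves open whether the model concentrates on a single path, how fast it does so, which path survives, and whether that path survives forever. We answer these questions for the same sampled update.

We first find the rate of collapse (**Section 3**). After division by the logarithm of the number of visits, the logits approach the edges of a simplex and accumulate at every point of those edges. At a typical time they are near a vertex. This gives exact constants for the growth of the KL divergence, both along a run and in expectation.

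We then identify the surviving path (**Section 4**). Its limiting law is the uniform random walk on valid moves, whatever the base model prefers. We also obtain its joint law at several training times.

Finally, we show that competition among correct paths determines the last-iterate accuracy of PG (**Section 5**). On a graph with three nodes, the training error can already fail to satisfy any almost-sure polynomial rate, although it is $t^{-1+o(1)}$ at a typical step.

Appendix A discusses further related work. All proofs are in Appendices B and C.

## 2 Preliminaries

### 2.1 Path Planning Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed acyclic graph. The vocabulary consists of the nodes and an end token. A nonempty set $D_{\rm Train}$ contains source–target pairs $(s,i)$ with $i$ reachable from $s$.

A *state* $v=(i,j)$ records the target $i$ and the current node $j$. For $j\ne i$, its set $C(v)$ of *valid* tokens consists of the out-neighbours of $j$ that equal $i$ or can reach $i$. At $(i,i)$, only the end token is valid. A rollout for $(s,i)$ starts at $(i,s)$. It is *live* until it emits an invalid token, when it *dies*. It *succeeds* if it emits a valid end token while live. The length limit is large enough for every valid path.

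A state $(i,j)$ is *relevant* if $j$ lies on some valid path of some training pair $(s,i)$. It is *unavoidable* if, for some training pair $(s,i)$, every valid path contains $j$.

We use the parametrization of Wang et al. (2025, Assumption 3.1).

**Assumption 2.1.** Each state $v$ has its own trainable logit vector $\mathbf f(v)$. The initial logits are deterministic. They are finite on valid tokens, and finite or $-\infty$ on invalid tokens.

Write $K=K_v=|C(v)|$, and let $n=n_v$ be the number of finite logits at $v$. The perfectly accurate case is $n=K$, and an ordinary softmax has $n=|\mathcal V|+1$. We discard the infinite coordinates and shift the others to have sum zero.

### 2.2 Policy Gradient

Fix a step size $\eta>0$ and a batch size $b\ge1$. At each step $t=1,2,\dots$, a list of $b$ training pairs is drawn from a fixed distribution, independently of the past. Repetitions are allowed, and each training pair appears with positive probability. One independent rollout per entry is sampled from the policy $\mathbf q^t(v)=\mathrm{softmax}(\mathbf f^t(v))$.

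With the 0–1 outcome reward and no KL regularization, the update is

$$
\mathbf f^{t+1}(v)=\mathbf f^t(v)+\eta\sum_{\text{successful rollouts through }v}\big(e_k-\mathbf q^t(v)\big),\tag{1}
$$

where $k$ is the token that the rollout emits at $v$ and $e_k$ is a coordinate vector. The update preserves the sum of the logits.

A *visit* to $v$ is a step in which some live rollout reaches $v$. Let $\tau_t(v)$ be one plus the number of visits before step $t$. With $U_{C(v)}$ the uniform distribution on $C(v)$, we study three quantities:

- the loss of diversity $D_t(v)=\mathrm{KL}(U_{C(v)}\,\|\,\mathbf q^t(v))$;
- the output $P_t(s,i)$ of greedy decoding, with a fixed tie-breaking rule;
- the training error $\mathrm{err}_t$, the largest failure probability of a rollout over the training pairs.

Constants in almost-sure $O(\cdot)$ bounds may depend on the instance and on the run, but not on time. We write $R_t=O_P(a_t)$ if $\lim_{c\to\infty}\limsup_t\mathbb P(|R_t|>ca_t)=0$, and $o_P(1)$ for convergence to zero in probability.

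## 3 The Rate of Diversity Collapse

### 3.1 Discussion of Existing Findings

Theorem 4.3 of Wang et al. (2025) states that, when invalid logits equal $-\infty$,

$$\mathbb E[D_{t+1}(v)\mid \mathbf f^t]\ge D_t(v).$$

This inequality alone would allow $D_t(v)$ to remain bounded. Acyclicity is not part of their statement. We use it so that a live rollout meets each state at most once.

The closest long-run result is due to Robertson et al. (2025). They prove that REINFORCE reaches optimal value in finite-horizon MDPs with any constant step size and samples every action infinitely often. They also observe that tied optimal arms can prevent convergence to a one-hot policy. We describe the motion among the tied solutions quantitatively.

### 3.2 Theoretical Analysis

Let

$$\Sigma(v)=\{\omega e_k+(1-\omega)e_l:\ k,l\in C(v),\ 0\le\omega\le1\}\subset\mathbb R^n$$

be the union of the vertices and edges of the simplex on the valid tokens.

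**Theorem 3.1 (Pathwise law of collapse).** Under Assumption 2.1, the following holds almost surely at every relevant state $v$. We have $\tau=\tau_t(v)\to\infty$, and there are points $y_t\in\Sigma(v)$ such that

$$\mathbf f^t(v)=\Big(y_t-\frac{\mathbf 1}{n}\Big)\log\tau+O(\log\log\tau).$$

The set of limit points of $(y_t)$ is all of $\Sigma(v)$. In particular, if $K\ge2$, the set of limit points of $D_t(v)/\log\tau_t(v)$ is exactly

$$\Big[\frac12-\frac1K,\ 1-\frac1K\Big].$$

Thus $D_t(v)\to\infty$ almost surely when $K\ge3$. This fails when $K=2$, because the two valid logits cross infinitely often and move in bounded steps. For every $K$, the tokens outside the top two have total probability at most $\tau^{-1/2+o(1)}$.

**Takeaway 1: Any two valid moves compete for first place infinitely often, but eventually three never do.**

The next theorem shows that the upper endpoint of the interval is the typical value, now in terms of the training step $t$.

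**Theorem 3.2 (Collapse at a typical step).** Under Assumption 2.1, fix a training pair $(s,i)$. With probability tending to one, $P_t(s,i)$ is valid. At every state $v$ on this path, with greedy token $k$,

$$\mathbf f^t(v)=\Big(e_k-\frac{\mathbf 1}{n}\Big)\log t+O_P(\log\log t).$$

If $n_{(i,s)}\ge2$, a rollout differs from $P_t(s,i)$ with probability $t^{-1}(\log t)^{O_P(1)}$. At every unavoidable state,

$$\mathbb E D_t(v)=\Big(1-\frac1K+o(1)\Big)\log t.$$

The last formula gives the exact growth of the quantity that Wang et al. showed to be monotone.

**Takeaway 2: PG collapses onto one path at rate $t^{-1+o(1)}$. The step size and batch size do not change the exponent.**

## 4 Selection of the Surviving Path

For every relevant state $v$, let $(J^v_u)_{u\in\mathbb R}$ be the stationary continuous-time Markov chain on $C(v)$ that jumps to each other valid token at rate $1/n_v$. Take these chains independent. Let $\Pi_u(s,i)$ be the path that starts at $(i,s)$ and emits $J_u^v$ at each state $v$ it reaches.

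**Theorem 4.1 (Limiting dynamics of the greedy path).** Under Assumption 2.1, let $0<a_1<\dots<a_R$. As $t\to\infty$,

$$\big(P_{\lfloor t^{a_r}\rfloor}(s,i)\big)_{r\le R,\ (s,i)\in D_{\rm Train}}\ \Longrightarrow\ \big(\Pi_{\log a_r}(s,i)\big)_{r\le R,\ (s,i)\in D_{\rm Train}}.$$

The same limit holds conditionally on any event of positive probability determined by a fixed finite number of training steps.

For example, if $P$ is a valid path for $(s,i)$ and $a>1$, then

$$\mathbb P(P_t=P)\to\prod_{v\in P}\frac1{K_v},\qquad
\mathbb P(P_{\lfloor t^a\rfloor}=P\mid P_t=P)\to\prod_{v\in P}\Big[\frac1{K_v}+\Big(1-\frac1{K_v}\Big)a^{-K_v/n_v}\Big].$$

Each run therefore collapses, while independent runs reproduce the maximally diverse policy. In contrast, the mean-gradient flow on a set of correct modes selects the initially most likely one (d'Aliberti et al., 2026).

The switching is very slow. At an unavoidable state with $n=101$ and $K=5$, the greedy tokens at steps $t$ and $t^2$ differ with limiting probability about $2.7\%$. Collapse can thus look permanent in an experiment.

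**Takeaway 3: The surviving path forgets the base model and is resampled on the time scale $\log\log t$.**

## 5 Consequences for Training Accuracy

A change of path harms accuracy in two ways. While two valid tokens are tied, the invalid mass at their state rises from about $\tau^{-1}$ to about $\tau^{-1/2}$. After the change, rollouts may enter a state that has received little training.

**Theorem 5.1 (Exact last-iterate exponents).** Under Assumption 2.1, suppose all initial logits are finite. Then $\mathrm{err}_t\to0$ almost surely, and $\log\mathrm{err}_t/\log t\to-1$ in probability. Almost surely,

$$
\limsup_{t\to\infty}\frac{\log\mathrm{err}_t}{\log t}=
\begin{cases}
-1,&\text{if every training pair has exactly one valid path},\\
0,&\text{if some relevant state is not unavoidable},\\
-\frac12,&\text{otherwise}.
\end{cases}
$$

All three cases occur on three nodes. Take the edges $s\to j$, $j\to i$ and $s\to i$. Training on $(s,i)$ alone gives exponent $0$. Adding the training pair $(j,i)$ gives $-\frac12$. Deleting the edge $s\to i$ gives $-1$.

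**Takeaway 4: Diversity collapse causes recurring losses of accuracy. An almost-sure polynomial rate holds exactly when every relevant state is unavoidable.**

## 6 Conclusion

We have determined the rate of diversity collapse, its pathwise fluctuations, the law of the surviving path, and the resulting last-iterate accuracy. The results are asymptotic and concern the tabular update (1) on acyclic graphs. They do not cover shared parameters, cyclic graphs, or updates with a baseline such as GRPO.

## A More Related Works

### A.1 Collapse among Correct Solutions

Sinha et al. (2026) and d'Aliberti et al. (2026) explain collapse through the expected gradient flow. Lochab et al. (2026) study the amplification of sampling imbalances under GRPO and argue that rare solutions fail to recover. Ruiz Luyten and van der Schaar (2026) model sampling noise by a Wright–Fisher-type diffusion and describe fixation. Suresh et al. (2024) give collapse rates when a model is repeatedly refitted to its own samples. These dynamics differ from (1), for which Theorem 3.1 rules out fixation.

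### A.2 Stochastic Gradient Bandits and Proof Ideas

Mei et al. (2025) prove convergence of gradient bandits for arbitrary constant step sizes, and Robertson et al. (2025) extend this to ties and MDPs. The infinite exploration in Lemma B.1 and the qualitative convergence $\mathrm{err}_t\to0$ are versions of their results, for which we claim no novelty.

Conservation of the logit sum and lower bounds on individual logits are standard tools (see Lattimore, 2026). The martingale property of the logits at perfect accuracy is the key observation of Wang et al. (2025). The picture of coordinates waiting at a common running minimum is familiar from follow-the-leader processes (Mandelbaum, 1987). Deriving independence from orthogonal martingales on separate clocks follows the idea of Knight (1971). We do not use the theorems of these last two papers.

## B Appendix for the Logit Dynamics

### B.1 Notation and Basic Bounds

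Order the relevant states so that every valid transition goes forward. Divide each training step into *instants*. The first instant reveals the list of pairs. Each state then has one instant, in the chosen order, which reveals the tokens of the live rollouts at that state.

Fix a relevant state $v$, and write $C=C(v)$, $U=U_C$ and $d=\eta b$. Let $\theta_m$ and $\pi_m$ be the logits and policy used at its $m$-th visit, so that $\mathbf f^t(v)=\theta_{\tau_t(v)}$. Let $\mathcal F_m$ contain everything revealed before the instant of $v$ in that visit. Put

$$\ell(m)=\log(m+20),\qquad h(m)=\log\ell(m),\qquad z_m=\frac{\theta_m}{\ell(m)}+\frac{\mathbf 1}{n},$$

$$\beta_m=\sum_{k\notin C}\pi_m[k],\qquad \gamma_m=1-\max_k\pi_m[k],\qquad p_m=\frac{\pi_m|_C}{1-\beta_m}.$$

Let $X_m$ be the valid token with the largest logit in $\theta_m$, using the fixed tie-breaking rule.

Suppose $V_m$ live rollouts draw valid tokens at visit $m$, and $S_m$ of them succeed. Given $\mathcal F_m$ and $V_m$, those tokens are independent with law $p_m$. On the coordinates in $C$, update (1) becomes

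$$\theta_{m+1}=\theta_m+\xi_m+(I_{m+1}-I_m)\,p_m+\rho_m.\tag{2}$$

The terms are as follows.

- $\xi_m=\eta\sum(e_k-p_m)$, summed over the $V_m$ valid draws. It has conditional mean zero.
- $\rho_m=-\eta\sum(e_k-p_m)$, summed over the valid draws whose rollouts later die.
- $I_m=\eta\sum_{r<m}S_r\beta_r=\sum_{k\notin C}(\theta_1[k]-\theta_m[k])$.

Write $M_m=\sum_{r<m}\xi_r$. A sum of bounded $\mathcal F_r$-measurable multiples of the $\xi_r$ is also a martingale in the filtration of instants. It changes only at instants of $v$.

We use the following form of the conditional Borel–Cantelli lemma (Freedman, 1973).

**(BC)** For uniformly bounded, nonnegative, adapted random variables, the series and the series of their one-step conditional means almost surely converge or diverge together. On divergence, the ratio of their partial sums tends to one.

**Lemma B.1.** There are deterministic $c_0,c_1>0$ such that $\|\theta_m\|_\infty\le c_0\ell(m)$ and $\beta_m\le1-c_1$. Almost surely, every relevant state is visited infinitely often.

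*Proof.* By (1),

$$-d\,\pi_m[k]\le\theta_{m+1}[k]-\theta_m[k]\le d.\tag{3}$$

The logits sum to zero, so $\pi_m[k]\le e^{\theta_m[k]}$. Hence

$$e^{-\theta_{m+1}[k]}\le e^{-\theta_m[k]}\big(1+(e^d-1)\pi_m[k]\big)\le e^{-\theta_m[k]}+e^d.$$

This bounds every logit below by $-\log m$ minus a constant, and the zero sum gives the upper bound. Invalid logits never increase, so the sum of the valid logits never decreases. This gives the bound on $\beta_m$.

Suppose $v$ is visited infinitely often and $\sum_m\pi_m[k]<\infty$ for some $k$. By (3), $\theta_m[k]\ge-c$ for some $c$ and all $m$. Any token with logit below $-c$ has probability at most $\pi_m[k]$, so its total decrease from positions below $-c$ is finite. All logits are therefore bounded below, and hence bounded. This contradicts $\pi_m[k]\to0$.

By (BC), every valid token at $v$ is thus drawn infinitely often. Source states are visited infinitely often, and induction along valid paths finishes the proof. ∎

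In particular, $z_m$ is bounded by a deterministic constant, and $z_{m+1}-z_m\to0$ uniformly over runs.

### B.2 A Potential for the Two Largest Logits

Define

$$\Phi(\theta)=\log\sum_{\{k,l\}\subset C,\ k\ne l}e^{\theta[k]+\theta[l]}.$$

It differs from the sum of the two largest valid logits by at most $\log\binom K2$. Its partial derivatives lie in $[0,1]$.

**Lemma B.2.** Let $K\ge3$. There is $\lambda=\lambda(K,d)>0$ with the following property. Let $\theta\in\mathbb R^C$ and $p=\mathrm{softmax}(\theta)$, and let $\xi=\eta\sum(e_k-p)$ be a sum over $V\le b$ independent draws from $p$. Then $Z=\Phi(\theta+\xi)-\Phi(\theta)$ satisfies $\mathbb Ee^{-\lambda Z}\le1$.

*Proof.* Label the tokens so that $p_1\ge p_2\ge\cdots$. For a pair $B=\{k,l\}$, write $\xi(B)=\xi[k]+\xi[l]$ and $p(B)=p_k+p_l$. Let $\mu$ be the distribution on pairs with $\mu(B)\propto p_kp_l$. Then $Z=\psi(1)$, where $\psi(u)=\log\sum_B\mu(B)e^{u\xi(B)}$.

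Since $|\xi(B)|\le d$, we have $|Z|\le d$. For $u\in[0,1]$, the tilted distribution proportional to $\mu(B)e^{u\xi(B)}$ lies between $e^{-2d}\mu$ and $e^{2d}\mu$. The mean and variance of $\xi(B)$ under it are $\psi'(u)$ and $\psi''(u)$. Taylor's theorem and the mean value theorem give

$$Z\ge\sum_B\mu(B)\xi(B)+\tfrac12e^{-2d}\,\mathrm{Var}_\mu\,\xi(B),\qquad Z^2\le e^{2d}\sum_B\mu(B)\xi(B)^2.$$

We have $\mathbb E\,\xi(B)^2\le\eta^2V(1-p(B))$ and

$$\sum_B\mu(B)(1-p(B))=\frac{3\sum_{k<l<l'}p_kp_lp_{l'}}{\sum_{k<l}p_kp_l}\le K^3p_3.$$

Thus $\mathbb EZ^2\le e^{2d}K^3\eta^2Vp_3$. In the other direction,

$$\mathrm{Var}_\mu\,\xi(B)\ge\mu(\{1,2\})\,\mu(\{1,3\})\,(\xi[2]-\xi[3])^2\ge K^{-4}\frac{p_3}{p_2}(\xi[2]-\xi[3])^2.$$

Because $p_2\le\frac12$,

$$\mathbb E(\xi[2]-\xi[3])^2=\eta^2V\big(p_2+p_3-(p_2-p_3)^2\big)\ge\eta^2Vp_2/2.$$

Since $\mathbb E\xi=0$, it follows that $\mathbb EZ\ge\frac14e^{-2d}K^{-4}\eta^2Vp_3$. Take $\lambda=\min\{1/d,\ e^{-4d}K^{-7}/4\}$ and use $e^{-x}\le1-x+x^2$ for $|x|\le1$. ∎

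### B.3 Confinement to the Edges

Let $x_m=-\min_{r\le m}\min_k\theta_r[k]$.

**Proposition B.3.** Almost surely, at every relevant state:

- (a) $\sum_{r\le m}\beta_r=O(\ell(m))$;
- (b) $\sum_{r\le m}\gamma_r=O(\ell(m)^4)$;
- (c) $\sum_{r\le m}\|\rho_r\|_1=O(h(m))$;
- (d) $x_m=\ell(m)/n+O(h(m))$ and $\mathrm{dist}(z_m,\Sigma(v))=O(h(m)/\ell(m))$.

*Proof.* Every point of $\Sigma(v)$ has a coordinate of size at least $\frac12$, so (d) implies $\beta_m=O(m^{-1/3})$. We argue by backward induction on the states. Assume the proposition at all states after $v$.

**Step 1: Deaths at later states.** Give each live rollout that draws a valid token at $v$ a weight in $[0,1]$, known once that token is drawn. Give all other rollouts weight zero. Let $\Gamma_m$ be the total weight assigned in the first $m$ visits. We claim that the part carried by rollouts that later die is almost surely $O(\ell(\Gamma_m))$.

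Fix a later state $v'$. Let $W_r\le b$ be the weight arriving live at its $r$-th visit, and let $\beta'_r$ be its invalid mass. By (BC), the weight dying there during its first $R$ visits is $O(1+\sum_{r\le R}W_r\beta_r')$, with one constant for all $R$. If $\sum_{r\le R}W_r\le\Gamma$, the induction hypothesis gives

$$\sum_{r\le R}W_r\beta'_r\le b\sum_{r\le(1+\Gamma)^3}\beta'_r+\Gamma\sup_{r>(1+\Gamma)^3}\beta'_r=O(\ell(\Gamma)).$$

Take $\Gamma=\Gamma_m$, and let $R$ count the visits to $v'$ up to and including the step of the $m$-th visit to $v$. Summing over $v'$ proves the claim.

**Step 2: Proof of (a)–(c).** With unit weights, Step 1 gives $\sum_{r\le m}(V_r-S_r)=O(\ell(m))$. Lemma B.1 gives $I_m=O(\ell(m))$ and $\mathbb E[V_r\mid\mathcal F_r]\ge c_1$. Now

$$\sum_{r\le m}V_r\beta_r\le I_{m+1}/\eta+\sum_{r\le m}(V_r-S_r)=O(\ell(m)),$$

and (BC) proves (a).

The same bounds and (2) give $\|M_m\|_2=O(\ell(m))$. Put $g_r=1-\|p_r\|_2^2$, so that $\mathbb E[\|\xi_r\|_2^2\mid\mathcal F_r]\ge c_1\eta^2g_r$. For a positive integer $c$, let $\sigma$ be the first $m$ with $\|M_m\|_2>c\ell(m)$. Since the increments are bounded, there is a deterministic $c'$ with

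$$c_1\eta^2\,\mathbb E\sum_{r<m\wedge\sigma}g_r\le\mathbb E\|M_{m\wedge\sigma}\|_2^2\le c'\ell(m)^2.$$

Markov's inequality and Borel–Cantelli show that $\sum_{r<2^a\wedge\sigma}g_r\le a^4$ for all large integers $a$. Almost surely $\sigma=\infty$ for some $c$. Thus $\sum_{r\le m}g_r=O(\ell(m)^4)$. Since $\gamma_r\le\beta_r+g_r$, this proves (b).

Next give a draw of $k$ at visit $r$ the weight $1-p_r[k]=\frac12\|e_k-p_r\|_1$. The conditional mean of the weight assigned at that visit is at most $bg_r$. By (BC), $\Gamma_m=O(\ell(m)^4)$. A second application of Step 1 proves (c).

**Step 3: The lowest logit.** Part (d) is trivial for $n=1$, so let $n\ge2$. Up to visit $m$, all logits lie in $[-x_m,(n-1)x_m]$. Hence $\gamma_r\ge e^{-nx_m}/n$ for $r\le m$, and (b) gives

$$nx_m\ge\log m-O(h(m)).\tag{4}$$

Set $\delta_r=(\gamma_r+1/r)\ell(r)^{-6}$. Summing (b) over dyadic blocks shows that $\sum_r\delta_r<\infty$. Call a token $k$ *active* at visit $r$ if $\pi_r[k]\ge\delta_r$. By (3), the total decrease of any logit during its inactive visits is finite. If $\theta_r^{(1)}\ge\theta_r^{(2)}$ are the two largest logits, an active token satisfies

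$$\theta_r[k]\ge\theta_r^{(2)}-6h(r),\qquad \theta_r[k]\ge\theta_r^{(1)}-\log r-6h(r).\tag{5}$$

For large $m$, choose $r_0\le m$ and $k$ with $\theta_{r_0}[k]=-x_m$. Since $x_m\to\infty$, token $k$ was active before $r_0$. Let $r_*$ be its last such visit. Then $\theta_{r_*}[k]=-x_m+O(1)$.

By the first inequality in (5), all logits at $r_*$ except the largest equal $-x_m+O(h(m))$. The largest therefore equals $(n-1)x_m+O(h(m))$. The second inequality gives $nx_m\le\log m+O(h(m))$. Together with (4), this proves the first part of (d).

**Step 4: At most two logits stay high.** Invalid logits never increase. For large $m$, the largest logit at $r_*$ is therefore valid, and all invalid logits at visit $m$ equal $-x_m+O(h(m))$. If $K\le2$, the zero sum and the lower bound $-x_m$ now prove (d).

Let $K\ge3$, and put

$$Y_m=\sum_{r<m}\big(\Phi(\theta_r|_C+\xi_r)-\Phi(\theta_r)\big).$$

By Lemma B.2, $e^{-\lambda Y_m}$ is a supermartingale. By (2), (c) and the bounds on the derivatives of $\Phi$,

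$$\Phi(\theta_m)-\Phi(\theta_r)\ge Y_m-Y_r-O(h(m))\qquad(r\le m).\tag{6}$$

In particular, $\max_{r\le m}Y_r=O(\ell(m))$.

For an integer $a\ge0$, apply the maximal inequality for nonnegative supermartingales from the first time that $Y\ge a$. The probability that $Y$ reaches $a$ and later falls below $a-\frac2\lambda\log(a+2)-c$ is at most $e^{-\lambda c}(a+2)^{-2}$. Summing over $a$ and letting $c\to\infty$, we find that almost surely some finite $c$ excludes all these events. Taking $a=\lfloor\max_{r\le m}Y_r\rfloor$ gives

$$Y_m\ge\max_{r\le m}Y_r-O(h(m)).$$

Now (6) yields $\Phi(\theta_m)\ge\Phi(\theta_{r_*})-O(h(m))\ge(n-2)x_m-O(h(m))$. The $n-2$ logits other than the two largest valid ones thus sum to at most $-(n-2)x_m+O(h(m))$. Each is at least $-x_m$, so each equals $-x_m+O(h(m))$.

The nonnegative vector $\theta_m+x_m\mathbf 1$ therefore has sum $\ell(m)+O(h(m))$ and is $O(h(m))$ outside two valid coordinates. This proves (d). ∎

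### B.4 Concentration at a Vertex

For an integer $T$, write $T'=\lceil T/\ell(T)\rceil$.

**Lemma B.4.** As $T\to\infty$,

$$\max_{T'\le m\le T}\big\|\theta_m-(e_{X_T}-\mathbf 1/n)\log T\big\|_\infty=O_P(h(T)).$$

*Proof.* Assume $n\ge2$, and write $h=h(T)$. Let $\sigma$ be the first $m\in[T'/2,T']$ with $\gamma_m\le\ell(T)^6/T$, or $T'$ if there is none. By Proposition B.3(b), such an $m$ exists for all large $T$, almost surely.

At that visit the largest logit exceeds every other by at least $\log T-O(h)$. It belongs to the valid token $k=X_\sigma$, and

$$\theta_\sigma[k]\ge(1-1/n)\log T-O(h)=(n-1)x_T-O(h).$$

For $\sigma\le m\le T$, set $N_m=M_m[k]-M_\sigma[k]$. Equation (2) and Proposition B.3(c) give

$$(n-1)x_T\ge\theta_m[k]\ge(n-1)x_T+N_m-O(h).\tag{7}$$

Hence $\max_mN_m=O(h)$ almost surely.

The martingale $N$ starts at zero and has increments bounded by $d$. Stop it when it leaves $(-c'h,ch]$, or at $T$. Then $ch+d-N$ is nonnegative with mean $ch+d$. By Markov's inequality,

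$$\mathbb P\big(\min_mN_m\le-c'h\big)\le\mathbb P\big(\max_mN_m>ch\big)+\frac{c+d}{c'}.$$

Choosing first $c$ and then $c'$ large shows that $\min_mN_m=O_P(h)$.

By (7), $\theta_m[k]=(n-1)x_T+O_P(h)$ uniformly on $[\sigma,T]$. All other logits are at least $-x_T$ and the total is zero, so they equal $-x_T+O_P(h)$ uniformly. In particular, $k=X_T$ with probability tending to one. Proposition B.3(d) completes the proof. ∎

### B.5 An Approximate Martingale

Put $\alpha=K/n$. Vectors in the next lemma are restricted to $C$.

**Lemma B.5.** Fix $A>1$. For each $T$ there is a martingale $(H_m^T)_{T\le m\le T^A}$ that starts at zero and is bounded by a deterministic constant independent of $T$. Its $r$-th increment is an $\mathcal F_r$-measurable multiple of $\xi_r$. Almost surely, as $T\to\infty$,

$$\Big(\frac{\ell(m)}{\ell(T)}\Big)^{\alpha}(z_m-U)=z_T-U+H_m^T+o(1),\qquad\text{uniformly for }T\le m\le T^A.\tag{8}$$

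*Proof.* Let $\kappa=1-\alpha$, and let $w_m$ be $\theta_m|_C$ with its mean subtracted. Proposition B.3(d) gives

$$w_m=\ell(m)(z_m-U+o(1)),\qquad I_m=\kappa\ell(m)+O(h(m)).$$

Writing $\Delta I_r=I_{r+1}-I_r\in[0,d]$, equation (2) becomes

$$w_{r+1}-w_r=\xi_r+\rho_r+(p_r-U)\Delta I_r.$$

Define

$$\phi_r=\Big(\frac{1+I_T}{1+I_r}\Big)^\kappa\le1,\qquad H_m^T=\frac1{\ell(T)}\sum_{r=T}^{m-1}\phi_r\xi_r.$$

If $\kappa=0$, then $I\equiv0$, and (8) follows from Proposition B.3(c).

If $\kappa>0$, then $\phi_{r+1}-\phi_r=-(1+o(1))\phi_r\Delta I_r/\ell(r)$. Therefore

$$\phi_{r+1}w_{r+1}-\phi_rw_r=\phi_r(\xi_r+\rho_r)+\phi_r\Delta I_r\,(p_r-z_r+o(1)).$$

At visits where all invalid tokens are inactive, $\Delta I_r\le dn\delta_r$, which is summable. At any other visit, (5) and Proposition B.3(d) give $\theta_r^{(2)}\le-\ell(r)/n+O(h(r))$. Then $z_r$ and $p_r$ are within $o(1)$ of the same vertex. The last term thus sums to $o(\ell(T))$ over $[T,T^A]$, as do the terms $\rho_r$. Since $\phi_m=(1+o(1))(\ell(T)/\ell(m))^\kappa$, summing and dividing by $\ell(T)$ gives (8).

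Finally, stop $H^T$ when its sup norm first exceeds $A+2$. By (8), almost surely this never happens once $T$ is large. The stopped martingale has all the stated properties. ∎

### B.6 Joint Law on the Visit Clocks

Call an event *initial* if it is determined by a fixed finite number of training steps. We now show the dependence on $v$ explicitly.

**Proposition B.6.** Let $0<a_1<\dots<a_R$ and $T_r=\lfloor T^{a_r}\rfloor$. Conditionally on any initial event $G$ of positive probability,

$$(X^v_{T_r})_{v,r}\Longrightarrow(J^v_{\log a_r})_{v,r}.$$

*Proof.* Introduce $a_0\in(0,a_1)$ and $T_0=\lfloor T^{a_0}\rfloor$. The transition kernel of $J^v$ from $\log a_{r-1}$ to $\log a_r$ is

$$Q_r^v(k,l)=\frac1{K_v}+\Big(\frac{a_{r-1}}{a_r}\Big)^{\alpha_v}\Big(\mathbf 1_{\{k=l\}}-\frac1{K_v}\Big).$$

Fix valid tokens $k_{v,r}$, and let $\chi_{v,r}$ be the indicator of $X^v_{T_r}=k_{v,r}$. Lemmas B.4 and B.5 give

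$$\chi_{v,r}=Q_r^v(X^v_{T_{r-1}},k_{v,r})+H_{v,r}+o_P(1).$$

Here $H_{v,r}$ is the terminal value of a martingale that starts at zero and is bounded uniformly in $T$. This martingale changes only at instants of $v$ whose visit number lies in $[T_{r-1},T_r)$. The display also shows that $|H_{v,r}|\le1+o_P(1)$.

Put $c_{v,1}=1/K_v$, and $c_{v,r}=Q_r^v(k_{v,r-1},k_{v,r})$ for $r\ge2$. For $r\ge2$,

$$\chi_{v,r-1}\chi_{v,r}=\chi_{v,r-1}(c_{v,r}+H_{v,r})+o_P(1).$$

For $r=1$, we have $|\chi_{v,1}-c_{v,1}-H_{v,1}|\le\varepsilon+o_P(1)$, where $\varepsilon=\max_v(a_0/a_1)^{\alpha_v}$. Replacing the factors in decreasing order of $r$ gives

$$\Big|\prod_{v,r}\chi_{v,r}-\prod_{v,r}(c_{v,r}+H_{v,r})\Big|\le c\varepsilon+o_P(1),$$

where $c$ depends only on the number of factors.

At each instant at most one of these martingales can change, and its identity is known beforehand. The second product is therefore the terminal value of a bounded martingale in the filtration of instants. For large $T$, this martingale is constant during the steps that determine $G$. Its conditional expectation given $G$ is thus $\prod_{v,r}c_{v,r}$. Use bounded convergence as $T\to\infty$, and then let $a_0\to0$. ∎

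**Lemma B.7.** Let $E_T$ be events determined by the run. Suppose there is $c>0$ such that $\liminf_T\mathbb P(E_T\cap G)\ge c\,\mathbb P(G)$ for every initial event $G$. Then almost surely infinitely many $E_T$ occur.

*Proof.* Let $E=\limsup_TE_T$. The reverse Fatou lemma gives $\mathbb P(E\cap G)\ge c\,\mathbb P(G)$. The conditional probability of $E$ given the first $t$ steps is thus at least $c$. By Lévy's zero–one law it converges to $\mathbf 1_E$. ∎

## C Appendix for the Main Theorems

### C.1 Proof of Theorem 3.1

Lemma B.1 and Proposition B.3(d) give $\tau_t(v)\to\infty$ and the expansion of the logits. Since

$$D_t(v)=\log\sum_ke^{\mathbf f^t(v)[k]}-\frac1K\sum_{k\in C}\mathbf f^t(v)[k]-\log K,$$

the expansion implies

$$D_t(v)=\big(\max_ky_t[k]-1/K\big)\log\tau+O(\log\log\tau).\tag{9}$$

For $K\ge2$, the largest coordinate ranges over $[\frac12,1]$ on $\Sigma(v)$. It remains to show that every point of $\Sigma(v)$ is a limit point of $z_m$. This is immediate for $K=1$.

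Fix distinct $k,l\in C$ and a rational $\omega\in(0,1)$. For an initial event $G$, put $G_T=G\cap\{X_T=k\}$. Then $G_T\in\mathcal F_T$ for large $T$, and $\mathbb P(G_T)\to\mathbb P(G)/K$ by Proposition B.6.

Let $E_T$ be the event that $z_m[k]\le\omega$ for some $m\in[T,T^2]$. Let $\sigma$ be the first such $m$, or $T^2$ if there is none. Put $u=(\ell(\sigma)/\ell(T))^\alpha\in[1,2]$. By Lemma B.4, $z_T=e_k+o_P(1)$ on $G_T$. Optional stopping in (8) and bounded convergence give, for every valid $l'\ne k$,

$$\mathbb E\big[\mathbf 1_{G_T}\,u\,z_\sigma[l']\big]=\Lambda_T+o(1),\qquad \Lambda_T=\frac1K\mathbb E\big[\mathbf 1_{G_T}(u-1)\big].\tag{10}$$

On $G_T\setminus E_T$, we have $u=2^\alpha+o(1)$, and Lemma B.4 gives $z_\sigma=e_k+o_P(1)$. On $G_T\cap E_T$, the vanishing increments of $z$ and Proposition B.3(d) give

$$z_\sigma=\omega e_k+(1-\omega)e_L+o_P(1)$$

for a random valid $L\ne k$. Let $\nu_{l'}=\mathbb P(G_T\cap E_T\cap\{L=l'\})$. Then (10) implies

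$$(1-\omega)\nu_{l'}-o(1)\le\Lambda_T\le2\nu_{l'}+o(1),\qquad \Lambda_T\ge\frac{2^\alpha-1}{K}\,\mathbb P(G_T\setminus E_T)-o(1).$$

Consequently,

$$\mathbb P(G_T)\le\Big(\frac K{2^\alpha-1}+\frac K{1-\omega}\Big)\Lambda_T+o(1).$$

Thus $\liminf_T\nu_l\ge c\,\mathbb P(G)$, with $c>0$ independent of $G$. By Lemma B.7, $z_m$ enters every neighbourhood of $\omega e_k+(1-\omega)e_l$ infinitely often. These countably many points are dense in $\Sigma(v)$, and the set of limit points is closed. ∎

### C.2 Proof of Theorem 3.2

We transfer Lemma B.4 from visit counts to training steps. Let $v_0=(i,s),v_1,\dots$ be the valid path obtained by following the tokens $X_T^v$. It has at most $|\mathcal V|$ states. By Lemma B.4, with probability tending to one,

$$\pi_m^v[X_T^v]\ge\tfrac12\qquad\text{for all relevant }v\text{ and all }m\in[T',T].\tag{11}$$

The strong law for bounded martingale differences gives, almost surely at every relevant state,

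$$\tau_t(v)=\sum_{t'<t}\mathbb P(v\text{ is visited at step }t'\mid\text{earlier steps})+o(t).\tag{12}$$

Let $\mu_0>0$ be the probability that $(s,i)$ appears in a batch. Put $t_{-1}=1$ and $t_a=\lfloor(a+1)T/|\mathcal V|\rfloor$ for $a\ge0$. We claim that, on (11) and for large $T$, we have $\tau_{t_a}(v_a)\ge T'$ for every state $v_a$ of the path.

Suppose this holds for the earlier states. During the steps in $[t_{a-1},t_a)$, their visit counts lie in $[T',T]$. By (11), the conditional probability of visiting $v_a$ at each such step is at least $\mu_02^{-a}$. Equation (12) holds simultaneously at all states, so it applies to the random state $v_a$ and gives

$$\tau_{t_a}(v_a)\ge\mu_02^{-a}T/|\mathcal V|-o(T)\ge T'.$$

This proves the claim.

With probability tending to one, every state on the path therefore has $\tau_T(v)\in[T',T]$. Lemma B.4 gives the asserted expansion there and shows that $X_T^v$ is the greedy token. We have proved that, with probability tending to one,

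$$P_T(s,i)\text{ follows the tokens }X_T^v,\quad\text{and}\quad\tau_T(v)\ge T'\text{ at all its states}.\tag{13}$$

At each state of this path with $n_v\ge2$, the non-greedy mass is $T^{-1}(\log T)^{O_P(1)}$. The probability of leaving the path lies between this mass at $v_0$ and the sum of these masses along the path. This proves the second assertion.

An unavoidable state lies on the greedy path of some fixed training pair with probability tending to one. The computation leading to (9) then gives $D_T(v)/\log T\to1-1/K$ in probability. This ratio is bounded by a deterministic constant by Lemma B.1, so its expectation has the same limit. ∎

### C.3 Proof of Theorem 4.1

Apply (13) to every training pair at each step $T_r=\lfloor t^{a_r}\rfloor$. With probability tending to one, all the greedy paths are obtained by following the tokens $X^v_{T_r}$. Proposition B.6 gives their joint limit, also conditionally on any initial event of positive probability. ∎

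### C.4 Proof of Theorem 5.1

Here $n_v=|\mathcal V|+1>K_v$ at every state. Proposition B.3(d) gives, almost surely,

$$\beta_m=m^{-\max_kz_m[k]+o(1)}.\tag{14}$$

By a union bound, $\mathrm{err}_t\le\sum_v\beta^v_{\tau_t(v)}\to0$. In particular, all greedy outputs are eventually valid.

The failure probability of a pair is at least the invalid mass at its source state. When the greedy path is valid, it is at most the probability of leaving that path. Theorem 3.2 therefore gives the exponent $-1$ in probability.

**Case 1: Every relevant state is unavoidable.** Since $\mathrm{err}_t\to0$, the conditional probability of visiting any given relevant state is eventually bounded below. By (12), $\tau_t(v)$ has order $t$. Unavoidability also gives $\mathrm{err}_t\ge\beta^v_{\tau_t(v)}$. Hence $\mathrm{err}_t$ is within a constant factor of $\max_v\beta^v_{\tau_t(v)}$.

By (14) and Theorem 3.1, the upper exponent is $-1$ if every $K_v=1$, and $-\frac12$ otherwise. Every $K_v$ equals one exactly when all training pairs have unique valid paths. In that situation every relevant state is indeed unavoidable.

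**Case 2: A relevant state $v_*=(i,j)$ is not unavoidable.** We first show that the greedy paths avoid it for long periods.

At each node other than $i$ that has a path to $i$ avoiding $j$, choose a valid successor with the same property. Following these choices prescribes a path avoiding $j$ for every training pair with target $i$.

Fix $A>1$ and an initial event $G$. Put $\delta=1/(4|\mathcal V|)$ and $T_r=\lfloor T^{(1+\delta)^r}\rfloor$. Let $E_r$ be the event that $G$ holds and that the greedy paths for target $i$ are the prescribed ones at all steps in $[T,T_r]$. By Theorem 4.1, $\mathbb P(E_0)\to c\,\mathbb P(G)$ for some $c>0$ independent of $G$. We claim that

$$\mathbb P(E_{r+1})\ge\tfrac12\mathbb P(E_r)-o(1).\tag{15}$$

Consider a state $v$ on a prescribed path, with prescribed token $k$. Let $\sigma$ be the first step in $[T_r,T_{r+1}]$ at which $k$ is not greedy at $v$, or $T_{r+1}$ if there is none. Put

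$$m_0=\max\{T_r',\tau_{T_r}(v)\},\qquad m_1=\max\{T_r',\tau_\sigma(v)\},\qquad u=\big(\ell(m_1)/\ell(T_r')\big)^\alpha.$$

Then $1\le u\le1+\delta+o(1)$ and $\ell(m_0)/\ell(T_r')\to1$. By (13), on $E_r$ and outside an event of probability $o(1)$, we have $m_0=\tau_{T_r}(v)$ and $m_1=\tau_\sigma(v)$. Theorem 3.2 also gives $z_{m_0}=e_k+o_P(1)$ on $E_r$.

Use Lemma B.5 with starting visit $T_r'$ and exponent $2$. Apply optional stopping in the filtration of instants, between the starts of steps $T_r$ and $\sigma$. This gives

$$\mathbb E\big[\mathbf 1_{E_r}u\,(z_{m_1}[k]-1/K)\big]=(1-1/K)\,\mathbb P(E_r)+o(1).$$

Rearranging,

$$\mathbb E\big[\mathbf 1_{E_r}u\,(1-z_{m_1}[k])\big]=(1-1/K)\,\mathbb E\big[\mathbf 1_{E_r}(u-1)\big]+o(1)\le\delta\,\mathbb P(E_r)+o(1).$$

By Proposition B.3(d), $1-z_{m_1}[k]$ is always at least $-o(1)$, and it is at least $\frac12-o(1)$ when $k$ is not greedy. So the probability that $E_r$ holds and $v$ changes its greedy token in $[T_r,T_{r+1}]$ is at most $2\delta\,\mathbb P(E_r)+o(1)$. A union bound over at most $|\mathcal V|$ states proves (15).

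Choose $R$ with $(1+\delta)^R>A$. Then $\liminf_T\mathbb P(E_R)\ge2^{-R}c\,\mathbb P(G)$. By Lemma B.7, there are almost surely infinitely many $T$ such that all greedy paths for target $i$ avoid $j$ throughout $[T,T^A]$. On the other hand, $v_*$ is relevant. Theorem 4.1 and Lemma B.7 show that some greedy path for target $i$ contains $j$ at infinitely many steps.

For a large $T$ as above, let $t>T^A$ be the first step after $T$ at which this happens. During $[T,t)$, a live rollout can reach $v_*$ only after drawing a non-greedy token. By Proposition B.3(b) and (BC), live rollouts draw only $O(\ell(t)^4)$ such tokens before step $t$. Hence

$$\tau_t(v_*)\le T+O(\ell(t)^4)\le2t^{1/A}.$$

By (14), the invalid mass at $v_*$ is then at least $t^{-2/A}$.

Every greedy token has probability at least $1/(|\mathcal V|+1)$. Following the greedy path to $j$ and then emitting an invalid token therefore gives

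$$\mathrm{err}_t\ge(|\mathcal V|+1)^{-|\mathcal V|}\,t^{-2/A}$$

for infinitely many $t$. Let $A\to\infty$ through the integers. Since $\mathrm{err}_t\le1$, the upper exponent is $0$. ∎
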